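# On the number of additional projection steps in He and Liao's method for solving variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

He and Liao's correction step uses one projection onto the feasible set $K$. Bnouhachem added a second one in order to obtain more progress from the same operator values. We determine when further projections pay off. The progress of one iteration is measured over $K\cap H$, where $H$ is the half-space supplied by the predictor, and is compared with that of the exact projection onto $K\cap H$. Let $\delta<1$ be the constant in the step-size test, let $\kappa=(1-\delta^2)^{-1/2}$, and let $\nu\ge1$ bound the ratio of the residual at the iterate to the residual at the predictor. Put
$$M=\log_4\big[\ln(3\nu)\,\ln(3\min\{\kappa,\nu\})\big].$$
We propose a correction that attains the fraction $1-\varepsilon$ of the ideal progress with at most $M+\log_2(1/\varepsilon)+8$ projections. Conversely, no deterministic correction that accesses $K$ through $m\le M-\log_2\ln(3/\varepsilon)-11$ projections can guarantee more than the fraction $1-\delta^2+\varepsilon$ in dimension at least $3m+4$. He and Liao's single projection already guarantees $1-\delta^2$.

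*MSC:* 49J40; 65K15; 90C60

*Keywords:* Variational inequalities; Projection and contraction methods; Oracle complexity; Pseudomonotone operators

## 1. Introduction

Projection methods for variational inequalities need only values of the operator and projections onto the feasible set $K$. In the extragradient method [7], a prediction step produces a half-space $H$ that contains the solutions, and a correction step moves toward it. He and Liao [6] chose the length of the correction by maximizing a lower bound on the decrease of the squared distance to the solutions. The same principle appears in recent Polyak-type extragradient methods [14]. When operator values are expensive, it is reasonable to spend more work on the correction. Bnouhachem [2] appended a second projection with its own optimized step length, and Xu, Yuan and Huang [13] refined the step length in another way. The best possible use of $H$ is the projection onto $K\cap H$, which Solodov and Svaiter [10] employ. It is not directly available when one can only project onto $K$.

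The construction in [2] raises a natural question. If one additional projection is useful, how many should be made, and which points should be projected? The analyses in [2,6] bound the progress of particular formulas from below. They do not say how much progress a given number of projections can secure.

We answer this question up to an additive constant, for one iteration and for deterministic corrections with exact projections. Let $\delta$, $\nu$ and $M$ be as in the abstract. In sufficiently high dimension, the fraction of the ideal progress that can be guaranteed rises from $1-\delta^2+\varepsilon$ to $1-\varepsilon$ within a window around $M$ whose width depends only on $\varepsilon$ (Theorems 4.1 and 5.1). In particular, when $\nu$ is unrestricted, no fixed number of additional projections improves the worst case of He and Liao's step. For fixed $\delta$, the proposed correction uses $\log_4\ln\nu+O(1)$ projections as $\nu\to\infty$. To leading order this is half the cost of bisecting the step length on a logarithmic scale. The saving comes from projecting along a ray that starts at the predictor: every search over the usual step length needs at least $\log_3\ln\nu-O(1)$ projections. The resulting method converges under the assumptions used in [2].

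## 2. Preliminaries

Let $K\subset\mathbb R^n$ be nonempty, closed and convex. We seek $u^*\in K$ such that
$$\langle T(u^*),v-u^*\rangle\ge0\qquad\forall v\in K.\tag{2.1}$$
Throughout, $T$ is continuous and pseudomonotone, and the solution set $S^*$ is nonempty. For $\rho>0$, the solutions are the zeros of $r(u,\rho)=u-P_K[u-\rho T(u)]$, and $\|r(u,\rho)\|$ is nondecreasing in $\rho$ [3,5].

Fix $u\in K\setminus S^*$ and $\delta\in(0,1)$. As in [2,6], the predictor satisfies
$$\tilde u=P_K[u-\rho T(u)],\qquad \rho\|T(u)-T(\tilde u)\|\le\delta\|u-\tilde u\|.\tag{2.2}$$
We write
$$e=\|u-\tilde u\|,\qquad \tilde e=\|r(\tilde u,\rho)\|,\qquad g=\rho T(\tilde u),$$
$$h(v)=\langle g,\tilde u-v\rangle,\qquad H=\{v:h(v)\ge0\}.$$
Pseudomonotonicity gives $S^*\subset K\cap H$. This is the only property of the solutions used in the contraction estimates of [2,6]. We therefore define the *guaranteed progress* of a point $x$ by
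$$\Gamma(x)=\inf_{v\in K\cap H}\big\{\|u-v\|^2-\|x-v\|^2\big\}.$$
Let $D=\operatorname{dist}(u,K\cap H)$. Taking $v=P_{K\cap H}(u)$ shows that $\Gamma(x)\le D^2$, and equality holds for $x=P_{K\cap H}(u)$. Thus $D^2$ is the ideal progress.

**Definition 2.1.** Let $\nu\ge1$. An *instance of type* $(\delta,\nu)$ is a choice of $K,T,\rho,u$ as above with $e\le\nu\tilde e$.

A *rule with $m$ projections* is a deterministic procedure that receives $\delta,\nu,\rho,u,\tilde u,T(u),T(\tilde u)$, asks for $P_K(q)$ at no more than $m$ adaptively chosen points $q\in\mathbb R^n$, and returns a point $x\in\mathbb R^n$. It has no other access to $K$. It is a *step-length search* if all its queries have the form $u-\alpha g$.

We use the notation
$$\kappa=(1-\delta^2)^{-1/2},\qquad \eta=\min\{\kappa,\nu\},\qquad M(\delta,\nu)=\log_4[\ln(3\nu)\ln(3\eta)],$$
$$d=u-\tilde u+\rho(T(\tilde u)-T(u)),\qquad\phi=\langle u-\tilde u,d\rangle,\qquad\chi=e^2\|d\|^2/\phi^2,$$
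$$x(\alpha)=P_K[u-\alpha g],\qquad\psi(\alpha)=\|x(\alpha)-u\|^2-2\alpha h(x(\alpha)).$$

**Lemma 2.1.** *Let $w\in\mathbb R^n$, $\lambda>0$, $y=P_K[w-\lambda g]$ and $t=\|y-w\|$. Then*
$$\lambda\,(h(v)-h(y))\le\langle y-w,v-y\rangle\le t\,(\|v-w\|-t)\qquad\forall v\in K.\tag{2.3}$$
*Moreover, $\Gamma(x(\alpha))\ge\psi(\alpha)$ for all $\alpha>0$.*

**Proof.** The first inequality in (2.3) is the characterization of the projection, and the second is the Cauchy–Schwarz inequality. For $x=x(\alpha)$ and $v\in K\cap H$, the first one gives
$$\|u-v\|^2-\|x-v\|^2=\|x-u\|^2+2\langle x-u,v-x\rangle\ge\psi(\alpha).\qquad\square$$

The next lemma contains He and Liao's estimate [6].

**Lemma 2.2.** *On an instance of type $(\delta,\nu)$, we have $h(v)\le\langle d,\tilde u-v\rangle$ for all $v\in K$. The step length $\alpha_0=\phi/\|d\|^2$ is positive, and*
$$e^2/\chi\le\psi(\alpha_0)\le D^2\le e^2,\qquad 1\le\chi\le\min\{\kappa^2,4\nu^2\}.\tag{2.4}$$
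*In particular, $\Gamma(x(\alpha_0))\ge(1-\delta^2)D^2$.*

**Proof.** The vector $d-g=u-\rho T(u)-\tilde u$ is normal to $K$ at $\tilde u$, which proves the first assertion. Squaring $\|d-(u-\tilde u)\|\le\delta e$ gives
$$2\phi\ge\|d\|^2+(1-\delta^2)e^2.$$
Hence $\phi>0$, $\phi\ge\|d\|e/\kappa$ and $\phi\ge\|d\|^2/2$. For $x=x(\alpha)$,
$$\psi(\alpha)\ge\|x-u\|^2-2\alpha\langle d,u-x\rangle+2\alpha\phi\ge2\alpha\phi-\alpha^2\|d\|^2.$$
Thus $\psi(\alpha_0)\ge e^2/\chi$. Also $\psi(\alpha_0)\le D^2$ by Lemma 2.1, and $D\le e$ because $\tilde u\in K\cap H$.

Finally, let $z=P_K[\tilde u-g]$. Taking $w=v=\tilde u$ in (2.3) gives $\tilde e^2\le h(z)\le\|d\|\tilde e$. Therefore $\|d\|\ge e/\nu$, and the bounds on $\chi$ follow. $\square$

## 3. Basic results

The proposed correction first estimates how deeply $K$ enters $H$ near the predictor, that is, the number
$$\Delta=e^{-2}\max\{h(v):v\in K,\ \|v-\tilde u\|\le e\}.$$
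It then searches for a step length in the range indicated by this estimate.

**Algorithm 3.1.** Let $\varepsilon\in(0,1)$ and let $u=u^k\in K$.

**Step 1.** Compute $\tilde u$ with $\rho=\rho_k$ satisfying (2.2), and compute $\tilde e$. If $\tilde e=0$, stop, since $\tilde u\in S^*$. Otherwise set $\Delta_-=\min\{1,\tilde e^2/e^2\}$ and $\Delta_+=2$.

**Step 2.** While $\Delta_+>9\chi\Delta_-$, compute
$$\lambda=(\Delta_-\Delta_+)^{-1/2},\qquad\theta=e^{-2}h(P_K[\tilde u-\lambda g]),$$
and set
$$\Delta_-:=\max\big\{\Delta_-,\min\{\theta,\sqrt{\theta/\lambda}\}\big\},\qquad
\Delta_+:=\min\big\{\Delta_+,2\max\{\theta,\sqrt{\theta/\lambda}\}\big\}.$$

**Step 3.** Set $\alpha_-=\varepsilon/(4\chi\Delta_+)$ and $\alpha_+=1/\Delta_-$. While $\ln(\alpha_+/\alpha_-)>\sqrt\varepsilon$, let $\alpha=\sqrt{\alpha_-\alpha_+}$, and set $\alpha_-:=\alpha$ if $h(x(\alpha))<0$ and $\alpha_+:=\alpha$ otherwise.

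**Step 4.** Set $u^{k+1}=x(\alpha_-)$.

**Remark 3.1.** The algorithm does not use $\nu$, and Steps 2–4 need no values of $T$. Dividing $K,u,\tilde u,g,d$ by $e$ changes neither its scalar parameters nor $\Gamma/D^2$. We may therefore assume $e=1$ when analyzing one iteration. Convexity then gives
$$h(v)\le\Delta\max\{1,\|v-\tilde u\|\}\qquad\forall v\in K.\tag{3.1}$$

**Lemma 3.1.** *Throughout Step 2 we have $\Delta_-\le\Delta\le\Delta_+$. Each pass replaces $R=\Delta_+/\Delta_-$ by at most $2R^{1/4}$.*

**Proof.** The initial lower bound follows from (3.1) and $h(z)\ge\tilde e^2$, where $z=P_K[\tilde u-g]$. Lemma 2.2 gives the initial upper bound $\Delta\le\|d\|\le2$.

Let $y=P_K[\tilde u-\lambda g]$ and $t=\|y-\tilde u\|$, which is positive because $\tilde u\notin S^*$. By (2.3), $t^2\le\lambda\theta$ and $\Delta\le\theta+t/\lambda$. By (3.1), $\Delta\ge\min\{\theta,\theta/t\}$. Hence
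$$\min\{\theta,\sqrt{\theta/\lambda}\}\le\Delta\le\theta+\sqrt{\theta/\lambda},$$
so the bounds remain valid.

Put $w=\lambda\theta$. Before the update, $\lambda\Delta_\pm=R^{\pm1/2}$. If $w\ge1$, the new bounds satisfy
$$\lambda\Delta_-\ge\sqrt w,\qquad\lambda\Delta_+\le\min\{2w,R^{1/2}\}\le\sqrt{2w}\,R^{1/4}.$$
If $w<1$, they satisfy
$$\lambda\Delta_+\le2\sqrt w,\qquad\lambda\Delta_-\ge\max\{w,R^{-1/2}\}\ge\sqrt w\,R^{-1/4}.$$
In both cases their ratio is at most $2R^{1/4}$. $\square$

**Lemma 3.2.** *There is $\alpha^*\in(0,1/\Delta]$ such that $h(x(\alpha))\ge0$ exactly when $\alpha\ge\alpha^*$. Moreover,*
$$\psi(\alpha)\ge\big[1-(1-\alpha/\alpha^*)^2\big]D^2\qquad\text{for all }\alpha>0,\tag{3.2}$$
$$\psi(\alpha)\ge(1-4\alpha\chi\Delta)D^2\qquad\text{if }\alpha^*\le\alpha\le1/(4\chi\Delta).\tag{3.3}$$

**Proof.** The function $h(x(\alpha))$ is continuous, and it is nondecreasing because $P_K$ is monotone. At $\alpha=0$ it equals $h(u)\le-\phi<0$.

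Apply (2.3) with $w=u$ and with a maximizer $v$ in the definition of $\Delta$. Since $\|v-u\|\le2$, we get $\alpha(\Delta-h(x(\alpha)))\le1$. Thus $h(x(1/\Delta))\ge0$, and $\alpha^*$ exists.

We have $h(x(\alpha^*))=0$ and $\psi(\alpha^*)\le D^2$, so $\|x(\alpha^*)-u\|=D$. Put $t=\|x(\alpha)-u\|$ and $q=\alpha/\alpha^*$. Inequality (2.3) at $y=x(\alpha^*)$ gives $\alpha^*h(x(\alpha))\le D(t-D)$. Therefore
$$\psi(\alpha)\ge t^2-2qD(t-D)\ge q(2-q)D^2,$$
which is (3.2).

If $\alpha\ge\alpha^*$, then $t\ge D$. By (3.1) and (2.4),
$$h(x(\alpha))\le\Delta(1+t)\le2\Delta t^2/D^2\le2\chi\Delta t^2.$$
This proves (3.3). $\square$

## 4. Cost and convergence of the proposed method

**Theorem 4.1.** *On every instance of type $(\delta,\nu)$, Algorithm 3.1 returns $u^{k+1}\in K$ with $\Gamma(u^{k+1})\ge(1-\varepsilon)D^2$. After the predictor has been computed, it uses at most*
$$M(\delta,\nu)+\log_2(1/\varepsilon)+8$$
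*projections onto $K$.*

**Proof.** By Lemmas 3.1 and 3.2, $\alpha_+\ge\alpha^*$ throughout Step 3. If finally $\alpha_-<\alpha^*$, then
$$1-\alpha_-/\alpha^*\le\ln(\alpha_+/\alpha_-)\le\sqrt\varepsilon,$$
and we use (3.2). Otherwise $\alpha_-$ still has its initial value, so $4\alpha_-\chi\Delta\le\varepsilon$, and we use (3.3). In either case Lemma 2.1 gives the stated progress.

Put $\Lambda=\ln(12\nu^2)$, so that $\Lambda\ge\ln(3\chi)>1$. The initial ratio in Step 2 is $R_0\le2\nu^2$. By Lemma 3.1 and induction, the ratio after $j$ passes is at most $3R_0^{4^{-j}}$. Step 2 therefore makes at most $\log_4(\Lambda/\ln(3\chi))+1$ passes.

At the start of Step 3,
$$\ln(\alpha_+/\alpha_-)\le2\ln(3\chi)+\ln(4/\varepsilon)\le4\varepsilon^{-1/2}\ln(3\chi).$$
Each pass halves the left side, so there are at most $\log_2(4\ln(3\chi)/\varepsilon)+1$ passes. Including the projections for $\tilde e$ and $u^{k+1}$, the total is at most
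$$\log_4(\Lambda\ln(3\chi))+\log_2(1/\varepsilon)+6.$$
Finally, $\Lambda\le3\ln(3\nu)$, and $\ln(3\chi)\le3\ln(3\eta)$ by (2.4). $\square$

**Theorem 4.2.** *If $\rho_k\ge\rho_{\min}>0$ for all $k$, then Algorithm 3.1 either stops at a solution of (2.1) or generates a sequence converging to one.*

**Proof.** By Theorem 4.1 and (2.4), every $u^*\in S^*$ satisfies
$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-(1-\varepsilon)(1-\delta^2)\|r(u^k,\rho_k)\|^2.$$
Hence $\{u^k\}$ is bounded and $r(u^k,\rho_{\min})\to0$. By continuity, any cluster point is a solution. The distance to that solution is nonincreasing, so the whole sequence converges to it. $\square$

## 5. Optimality of the proposed method

**Theorem 5.1.** *Let $0<\varepsilon<\delta^2$, $\nu\ge1$ and $n\ge3m+4$. Consider a rule with $m$ projections in $\mathbb R^n$, and suppose that one of the following holds:*

(a) $m\le M(\delta,\nu)-\log_2\ln(3/\varepsilon)-11$;

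(b) *the rule is a step-length search, $\nu>1$ and $m\le\log_3\ln\nu-C_0$, where the constant $C_0$ depends only on $\delta$ and $\varepsilon$.*

*Then there is an instance of type $(\delta,\nu)$, with $K$ a polytope and $T$ affine and monotone, on which the output $x$ satisfies*
$$\Gamma(x)\le(1-\delta^2+\varepsilon)D^2.$$

We construct $K$ in response to the queries. The answers will neither reveal nor exclude a point of $K\cap H$ close to $u$. We may assume that exactly $m$ queries are made.

### 5.1. The construction

Let $k=4$ in case (a) and $k=3$ in case (b). Fix $0<\omega\le1/20$, $c\in[\omega,1/\omega]$ and nonnegative integers with $m_1+m_2=m$. They are chosen in Section 5.4.

Write points as $(y,s,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, and take
$$\rho=1,\qquad T(y,s,\zeta)=(y-1,-c,0),\qquad u=(0,-c,0),\qquad\tilde u=(1,0,0).$$
For any $K$ containing $u$ and $\tilde u$, the predictor is $\tilde u$, $h=cs$ and $e^2=1+c^2$. The test (2.2) holds exactly when
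$$c^2/(1+c^2)\ge1-\delta^2.\tag{5.1}$$

We maintain a polyhedron $C$ and a finite set $F\subset C$. Initially
$$C=\mathbb R^n,\qquad F=\{u,\tilde u,(2,p_0,0)\},\qquad p_0=\omega^{1+16k^{m_1}}.$$
At a query $q$, we add to $C$ some constraints satisfied by $F$. We then answer $P_C(q)$ and put the answer in $F$. Consequently, every closed convex $K$ with $F\subset K\subset C$ agrees with all the answers given.

There are two kinds of constraints.

- A *hard* constraint is $s\le L(y)$, with $L$ affine.
- A *soft* constraint is $s\le\beta_i(y-\ell_i)+\sigma_i\langle f_i,\zeta\rangle$. The unit vector $f_i$ is orthogonal to all earlier such vectors and to the $\zeta$-parts of all queries so far, including the current one. Hence it is orthogonal to the $\zeta$-parts of the points already in $F$.

Put $\omega_j=2^{j-m_1}\omega$ for $1\le j\le m_1$. Soft constraints are added only during the first $m_1$ queries, at most two per query. One added at query $j$ will satisfy
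$$0\le\ell_i\le1,\qquad\beta_i\ge0,\qquad\max\{\beta_i,P\}\le\omega_j\sigma_i,\tag{5.2}$$
where $P\in(0,\omega]$ is a scale that never increases. Note that $\sum\omega_j\le2\omega$ and $2\sum\omega_j^2\le3\omega^2$.

Set $t=s/P$ and minimize $\frac12\|(y,s,\zeta)-q\|^2$ over $\zeta$, subject to the soft constraints present before the query. The result is
$$\Phi(y,t)=\tfrac12(y-q_y)^2+\tfrac12(Pt-q_s)^2+\tfrac12\sum_i\Big(\frac{Pt-\beta_i(y-\ell_i)}{\sigma_i}-\langle f_i,q_\zeta\rangle\Big)_+^2.\tag{5.3}$$
The function $\Phi-y^2/2$ is convex. By (5.2), $\nabla\Phi$ has Lipschitz constant at most $1+4\sum\omega_j^2\le2$. Thus the projections can be analyzed in the $(y,t)$-plane.

### 5.2. The first $m_1$ queries

We maintain numbers $\ell$ and $0<p\le P$ such that
$$\begin{aligned}&F\subset W:=\{s\le\min\{p(y-\ell),P(y-\ell)\}\},\\&\text{every hard constraint has slope in }[0,p]\text{ and }L(\ell)\ge P.\end{aligned}\tag{5.4}$$
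Initially $(\ell,p,P)=(1,p_0,\omega)$.

**Lemma 5.1.** *Suppose that (5.2) and (5.4) hold before query $j\le m_1$, with $0.9\le\ell\le1$ and $b:=(p/P)^{1/k}\le\omega_j^6$. Then the query can be answered so that they hold again, with new values satisfying*
$$\ell-\omega_j\le\ell^+\le\ell,\qquad P^+\le P,\qquad p^+/P^+\le b/\omega_j^6.$$

**Proof.** Write $w=\omega_j$, $\gamma=p/P=b^k$ and $E=w^2b^2$. Let $a=w^2b^3$ if $k=4$, and $a=w^4b^2/6$ if $k=3$. Then
$$\max\{4\gamma/a,\,8b\}\le b/w^6\le1,\qquad a\le E\le w^2/2,\qquad20E\le b.$$
Use the coordinates $X=(\xi,t)$, where $\xi=y-\ell$, and consider two options.

*Option A.* Add the two soft constraints
$$t\le\gamma\xi+(a/w)\langle f,\zeta\rangle,\qquad t\le a\xi+(a/w)\langle f',\zeta\rangle,$$
and set $(\ell^+,p^+,P^+)=(\ell-w,\,2p,\,aP/2)$.

*Option B.* Add the hard constraint $t\le\frac14+b\xi$, and set $(\ell^+,p^+,P^+)=(\ell,\,2bP,\,P/4)$.

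In either option the new constraints hold on $F$. The new wedge $W^+$ contains $W$, since $p\le p^+\le P^+\le P$ and $\ell^+\le\ell$. Conditions (5.2) and the second line of (5.4) are preserved; in Option A this uses $L(\ell-w)\ge P-pw\ge P^+$. It remains to show that, for at least one option, the answer lies in $W^+$.

Suppose that Option A fails, and let $X_A=(\xi,t)$ be the planar part of its answer. Let $\mu\ge0$ be the sum of the multipliers of the hard constraints and of the two new constraints, all written in the variable $t$. The optimality conditions give
$$\nabla\Phi(X_A)=\mu(\beta,-1)\quad\text{with }0\le\beta\le a.$$
They also show that the two new $\zeta$-coordinates of the answer are at most $\mu a/w$. Since $4\gamma\le a$ and the answer is outside $W^+$,
$$\gamma(w+|\xi|)<t-\min\{\gamma\xi,a\xi\}\le\mu a^2/w^2.\tag{5.5}$$
In particular, $|t|\le a|\xi|+\mu a^2/w^2$. We claim that
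$$w+|\xi|\le E\mu.\tag{5.6}$$

For $k=4$, this is immediate from (5.5). For $k=3$, the query has $q_y=0$ and $q_\zeta=0$, and we distinguish two cases.

- If $\xi<-1/2$, failure gives $a\xi/2<t\le a\xi+\mu a^2/w^2$. Hence $1+|\xi|\le3|\xi|\le6\mu a/w^2=E\mu$.
- If $\xi\ge-1/2$, then (5.2) and (5.3) give
$$\mu a\ge\partial_y\Phi(X_A)\ge\xi+\ell-\tfrac1{100}(1+|\xi|+|t|).$$
Here $\xi+\ell\ge(1+|\xi|)/4$ and $|t|\le|\xi|+\mu a$. Hence $1+|\xi|\le5\mu a\le E\mu$.

This proves (5.6). It follows that $|t|\le E\mu$ and $\|X_A\|\le2E\mu$. Using the Lipschitz bound for $\nabla\Phi$, we obtain
$$\mu\ge20/b^2,\qquad\|\nabla\Phi(0)+(0,\mu)\|\le5E\mu,\tag{5.7}$$
where $0$ denotes the point $\xi=t=0$.

Now let $X_B=(\xi,t)$ be the planar part of the answer in Option B. If $\xi\ge1/(4b)$, then $t\le2b\xi\le\xi/4$, and this answer lies in $W^+$. We show that $\xi<1/(4b)$ is impossible.

In that case $t<1/2$. The point $0$ satisfies all hard constraints, so convexity gives $\langle\nabla\Phi(0),X_B\rangle\le0$. By (5.7), $t\ge-5E\|X_B\|$. Together with the new constraint, this yields
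$$b|\xi|\le\tfrac14+5E\|X_B\|,\qquad|t|\le\tfrac12+5E\|X_B\|.$$
Hence $b\|X_B\|\le\frac12+10E\|X_B\|$, so $\|X_B\|\le1/b$.

By (5.4), the old hard constraints lie strictly above the new one for $\xi<1/(4b)$. They are thus inactive, and $\nabla\Phi(X_B)$ is orthogonal to $(1,b)$. But (5.7) gives
$$\langle\nabla\Phi(X_B),(1,b)\rangle\le-\mu b+2\Big(5E\mu+\frac2b\Big)\le-\frac{\mu b}2+\frac4b<0,$$
a contradiction. $\square$

To apply the lemma repeatedly, define
$$\lambda_0=16k^{m_1},\qquad\lambda_j=\lambda_{j-1}/k-6(1+m_1-j).$$
For $0\le j\le m_1$,
$$k^{j-m_1}\lambda_j\ge16-6\sum_{i\ge0}(1+i)3^{-i}>2.$$
Since $\omega_j\ge\omega^{1+m_1-j}$, induction shows that the lemma applies at each query and that $p/P\le\omega^{\lambda_j}$ after query $j$. At the end of this stage,
$$p/P\le\omega^2,\qquad1-2\omega\le\ell\le1.\tag{5.8}$$

### 5.3. The remaining $m_2$ queries

From now on $P$ is fixed. A *window* is a triple $(y_1,y_2,\tau)$ of positive numbers with $y_2\ge4y_1$. It determines the lines
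$$L_1(y)=\tau(y/y_1-2),\qquad L_2(y)=\tau(1+y/y_2),$$
and the line $L_3$ through $(y_1,-\tau)$ and $(y_2,2\tau)$. Let $V=\{t\le\min\{L_1,L_2,L_3\}\}$.

In the plane, $V$ has these two points as vertices, and its unbounded edges have slopes $\tau/y_1$ and $\tau/y_2$. A point below $L_1$ and $L_2$ but outside $V$ satisfies
$$y_1<y<y_2,\qquad-\tau<t<2\tau.\tag{5.9}$$

Start with the window $(\omega,1/3,\omega^2)$. By (5.8), its three lines have slopes in $[p/P,1]$ and are positive at $y=\ell$. Hence $F\subset W\subset V$.

For the current window, put $\bar y=\sqrt{y_1y_2/2}$. Its left and right *successors* are
$$(3y_1,\ \bar y,\ \tau/2),\qquad(2\bar y,\ y_2/3,\ \tau/2).$$
Passing to either successor replaces $18y_2/y_1$ by its square root.

**Lemma 5.2.** *Suppose that $F\subset V$ and that both successors are windows. For any query, one can choose a successor and add its constraints $t\le L_1$ and $t\le L_2$ so that $F$, including the new answer, lies in the new set $V$.*

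**Proof.** The lines $L_1$ and $L_2$ of either successor are at least $-\tau$ at $y_1$ and at least $2\tau$ at $y_2$. By concavity of their minimum, the same holds for its line $L_3$. All three slopes lie in $[\tau/y_2,\tau/y_1]$. Thus either new set $V$ contains the old one.

Suppose that the answer falls outside the new $V$ for both successors. Denote the planar parts of the two answers by $X_L=(y_L,t_L)$ and $X_R=(y_R,t_R)$. Each satisfies (5.9) for its own window, so $t_L,t_R<\tau$.

At these abscissae the lines $L_1,L_2$ of all earlier windows exceed $\tau$. The hard constraints of the first stage have height at least $1-p/P>\tau$ in the variable $t$. Hence only the two new constraints can be active, and
$$\nabla\Phi(X_L)=\mu_L(\beta_L,-1),\qquad\nabla\Phi(X_R)=\mu_R(\beta_R,-1),$$
where $\mu_L,\mu_R\ge0$ and $0\le\beta_R\le\tau/(4\bar y)\le\beta_L$.

Put $Y=y_R-y_L>\bar y$. Since $\tau\le\omega^2$ and $\bar y\ge\omega$, we have $\beta_R\le\omega$ and $|t_R-t_L|\le3\omega Y$. The Lipschitz bound gives $|\mu_R-\mu_L|\le4Y$. Convexity of $\Phi-y^2/2$ now yields
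$$\begin{aligned}Y^2&\le\langle\nabla\Phi(X_R)-\nabla\Phi(X_L),X_R-X_L\rangle\\&\le|\mu_R-\mu_L|\,(\beta_RY+|t_R-t_L|)\le16\omega Y^2.\end{aligned}$$
This contradicts $\omega\le1/20$. $\square$

### 5.4. Proof of Theorem 5.1

After the last query, let $x$ be the output of the rule. Let $\zeta^*=\sum_i\omega_{j(i)}f_i$, where soft constraint $i$ was added at query $j(i)$. Then $\|\zeta^*\|^2\le3\omega^2$.

By (5.2) and (5.4), each point $(y,0,\zeta^*)$ with $0\le y\le1$ satisfies the constraints of the first stage. We take
$$v=(0,0,\zeta^*)\quad\text{or}\quad v=(2y_1,0,\zeta^*),$$
according as the second stage is omitted or ends with the window $(y_1,y_2,\tau)$. Since $y_1$ only increases during that stage, $v\in C\cap H$ in either case.

Choose a unit vector $f$ in the $\zeta$-subspace orthogonal to the queries, to the vectors $f_i$ and to $x$. This imposes at most $3m+1<n-2$ conditions. For $N>0$, set
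$$K=\operatorname{conv}(F\cup\{v+Nf\}).$$
Then $F\subset K\subset C$, so the rule returns $x$ on $K$. Testing the definition of $\Gamma$ at $v+Nf$ gives $\Gamma(x)\le\|u-v\|^2$.

The set $F$ is orthogonal to $f$, and $D\le e$. Hence $P_{K\cap H}(u)$ puts weight at most $e/N$ on the last vertex. After its $f$-component is removed, its cluster points as $N\to\infty$ lie in $\operatorname{conv}F\cap H$. Therefore
$$\limsup_{N\to\infty}\frac{\Gamma(x)}{D^2}\le\frac{\|u-v\|^2}{\operatorname{dist}(u,\operatorname{conv}F\cap H)^2}.\tag{5.10}$$

Next, (2.3) with $w=\tilde u$ and $\lambda=1$, tested at $(2,p_0,0)\in K$, gives $cp_0\le(c+2)\tilde e$. Thus
$$\frac e{\tilde e}\le\frac{(1+c)(2+c)}{cp_0}\le\omega^{-20k^{m_1}}.$$
The instance is therefore of type $(\delta,\nu)$ if (5.1) holds and
$$20k^{m_1}\ln(1/\omega)\le\ln\nu.\tag{5.11}$$

It remains to choose the parameters. Put $\eta_0=(162/\sqrt\varepsilon)^{20}$. Since $\ln\eta_0\le128\ln(3/\varepsilon)$, assumption (a) implies
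$$256\cdot4^m(\ln\eta_0)^2\le\ln(3\nu)\ln(3\eta).\tag{5.12}$$

*Case 1: (a) holds and $\eta\ge\eta_0$.* Take $c=\omega=\eta^{-1/20}$. Then $c^2/(1+c^2)\ge\eta^{-2}\ge\kappa^{-2}$, which is (5.1). By (5.12),
$$m\le\log_4\frac{\ln\nu}{\ln\eta}+\log_2\frac{\ln\eta}{\ln\eta_0}-3.$$
We can therefore split $m=m_1+m_2$ so that $4^{m_1}\le\ln\nu/\ln\eta$ and $2^{m_2}\le\ln\eta/\ln\eta_0$. The first inequality is (5.11). The second gives, for the final window,
$$18y_2/y_1=(6/\omega)^{2^{-m_2}}\ge162/\sqrt\varepsilon.$$
In particular, all the successors used are windows.

Points of $V$ with $t\ge0$ have $y\ge y_2/3$. Also $\|u-v\|^2\le4y_1^2+4\omega^2\le8y_1^2$. The right side of (5.10) is therefore at most $72(y_1/y_2)^2<\varepsilon$.

*Case 2: (a) holds and $\eta<\eta_0$, or (b) holds.* Omit the second stage, and take
$$m_1=m,\qquad c=\sqrt{1-\delta^2}/\delta,\qquad\omega=1/\max\{\eta_0,\kappa\}.$$
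Then $\omega\le c\le\varepsilon^{-1/2}\le1/\omega$, and (5.1) is an equality.

Under (b), condition (5.11) holds if we set $C_0=\log_3(20\ln(1/\omega))$. Under (a), (5.12) gives $128\cdot4^m\ln\eta_0\le\ln(3\nu)$. This forces $\nu>\eta_0$, hence $\kappa=\eta<\eta_0$ and $\omega=1/\eta_0$, and (5.11) follows.

Points of $W\cap H$ have $y\ge1-2\omega$ and $s\ge0$. The right side of (5.10) is therefore at most
$$\frac{c^2+3\omega^2}{c^2+(1-2\omega)^2}\le\frac{c^2}{1+c^2}+6\omega<1-\delta^2+\varepsilon.$$

In both cases a sufficiently large $N$ gives the required instance. It has a solution because $K$ is compact and $T$ is continuous. $\square$

**Corollary 5.1.** *Fix $\delta\in(0,1)$, $m\ge1$ and $n\ge3m+4$. Over all instances whose predictor is not a solution, the largest fraction $\Gamma(x)/D^2$ that a rule with $m$ projections can guarantee is exactly $1-\delta^2$.*

**Proof.** Lemma 2.2 attains this fraction with one projection. For the converse, apply Theorem 5.1(a) with any $\varepsilon\in(0,\delta^2)$ and sufficiently large $\nu$. $\square$

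## 6. Relationship to some existing methods

- **Methods of He and Liao [6] and Bnouhachem [2].** Their corrections are rules with one and two projections, and repeating the third step of [2] a fixed number of times gives another rule. On a particular instance such steps may increase the progress of $x(\alpha_0)$, but by a factor of at most $1/(1-\delta^2)$ (Lemma 2.2). By Corollary 5.1 they do not improve the worst-case fraction.

- **Method of Solodov and Svaiter [10].** This method projects onto the intersection of $K$ with a separating half-space. For the half-space produced by (2.2), Theorem 4.1 recovers the fraction $1-\varepsilon$ of the progress of that operation using only $P_K$.

- **Searches for a multiplier.** The representation $P_{K\cap H}(u)=x(\alpha^*)$ and the computation of projections through a low-dimensional dual problem are standard; see [1,11,12]. Bisection of a step length on a logarithmic scale is also known, for example from [4]. Step 3 is such a bisection, and without Step 2 it would take $\log_2\ln(3\nu)+O(1)$ passes for fixed $\delta$ and $\varepsilon$ when $e=\nu\tilde e$. Theorem 5.1(b) shows that no step-length search matches Algorithm 3.1 as $\nu\to\infty$.

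- **Linear problems on a ball.** The number $\Delta$ is the value of a linear problem over the intersection of $K$ with a ball. The relation of such problems to projections is studied in [9]. Step 2 needs only a rough estimate of this value.

- **Lower bounds.** Building an instance in response to the queries, with new orthogonal directions, is the resisting-oracle technique of Nemirovski and Yudin [8]. We know of no earlier lower bound for the number of projections in a correction step.

The lower bounds concern one iteration and the information $S^*\subset K\cap H$. They do not cover randomized rules or the reuse of earlier half-spaces, and they do not bound the iteration count of a whole run. Since $M$ grows very slowly, the hard instances have very large $\nu$, so there is no conflict with the numerical gains reported in [2].

## References

[1] A. Beck, First-Order Methods in Optimization, SIAM, Philadelphia, 2017.

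[2] A. Bnouhachem, An additional projection step to He and Liao's method for solving variational inequalities, J. Comput. Appl. Math. 206 (2007) 238–250.

[3] P.H. Calamai, J.J. Moré, Projected gradient methods for linearly constrained problems, Math. Programming 39 (1987) 93–116.

[4] Y. Carmon, O. Hinder, Making SGD parameter-free, in: Proceedings of the 35th Conference on Learning Theory, 2022.

[5] E.M. Gafni, D.P. Bertsekas, Two-metric projection methods for constrained optimization, SIAM J. Control Optim. 22 (1984) 936–964.

[6] B.S. He, L.Z. Liao, Improvements of some projection methods for monotone nonlinear variational inequalities, J. Optim. Theory Appl. 112 (2002) 111–128.

[7] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976) 747–756.

[8] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

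[9] P. Richtárik, A. Mahran, Local LMO is secretly a projection method!, arXiv:2609.33383, 2026.

[10] M.V. Solodov, B.F. Svaiter, A new projection method for variational inequality problems, SIAM J. Control Optim. 37 (1999) 765–776.

[11] I. Usmanova, M. Kamgarpour, A. Krause, K. Levy, Fast projection onto convex smooth constraints, in: Proceedings of the 38th International Conference on Machine Learning, 2021.

[12] Y.J. Wang, N.H. Xiu, C.Y. Wang, Unified framework of extragradient-type methods for pseudomonotone variational inequalities, J. Optim. Theory Appl. 111 (2001) 641–656.

[13] M.H. Xu, X.M. Yuan, Q.L. Huang, An improved general extra-gradient method with refined step size for nonlinear monotone variational inequalities, J. Global Optim. 39 (2007) 155–169.

[14] T. Yoon, S. Choudhury, E. Greenberg, N. Loizou, Polyak-type extragradient methods for monotone root-finding problems, arXiv:2609.26581, 2026.
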